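# A Short Proof of the Quadratic Speedup in Quantum Zero-Sum Games via a Factor-Two Invariant

Claude

*Autonomous unpublished manuscript*

Zero-sum games have been a testing ground for equilibrium computation ever since the min-max theorem [VN28]. For their quantum counterparts, Jain and Watrous [JW09] showed that matrix multiplicative weights reach an $\epsilon$-Nash equilibrium in $O(1/\epsilon^2)$ rounds. Vasconcelos, Vlatakis-Gkaragkounis, Mertikopoulos, Piliouras, and Jordan [VVM+23, Theorem 2] lowered this to $O(1/\epsilon)$ with **single-call matrix mirror-prox** (1-MMP) methods. Their proof, given in full in [VVM+25], adapts a variational-inequality analysis of Ene and Nguyên [EN22]. Here we give a simpler one.

The game is as follows. Alice picks $\alpha$ from the spectraplex $\mathcal A$ of $n\times n$ density matrices, and Bob picks $\beta$ from the spectraplex $\mathcal B$ of $m\times m$ density matrices. A referee pays $\phi(\alpha,\beta)$ to Alice and $-\phi(\alpha,\beta)$ to Bob. Here $\phi$ is a real bilinear form on Hermitian matrices, scaled so that $|\phi|\le 1$ on $\mathcal C=\mathcal A\times\mathcal B$.

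At the joint state $\Psi=(\alpha,\beta)$, each player learns the gradient of their own payoff. With the Hilbert–Schmidt inner product on pairs, this feedback is the linear map $\mathcal F$ defined by
$$\langle \mathcal F(\alpha,\beta),(\alpha',\beta')\rangle=\phi(\alpha',\beta)-\phi(\alpha,\beta').$$
In particular,
$$\langle \mathcal F(\Psi),\Psi\rangle=0,\qquad \mathrm{Gap}(\Psi):=\max_{\alpha'}\phi(\alpha',\beta)-\min_{\beta'}\phi(\alpha,\beta')=\max_{X\in\mathcal C}\langle \mathcal F(\Psi),X\rangle. \tag{1}$$
If $\mathrm{Gap}(\Psi)\le\epsilon$, neither player gains more than $\epsilon$ by deviating, so $\Psi$ is an $\epsilon$-Nash equilibrium.

In classical optimization, 1-MMP is the single-call form [Pop80] of mirror-prox [Nem04], also called optimistic mirror descent [CYL+12, RS13]. It maintains played states $\Psi_t$ and auxiliary states $\hat\Psi_t$. The shortest analyses we know [RS13, HIMM19, WLZL21, CN24] follow a common plan. For general regularizers and the step size of [VVM+25], as carried out in [CN24], the plan has four parts:

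1. Combine three-point inequalities for the two updates into a regret bound with error terms.
2. Prove that the proximal map is Lipschitz, to control $\|\hat\Psi_{t+1}-\Psi_{t+1}\|$.
3. Split the change in feedback at $\hat\Psi_t$, using a squared triangle inequality.
4. Sum over time, and cancel the terms $\|\Psi_{t+1}-\hat\Psi_t\|^2$ and, after an index shift, the terms $\|\Psi_t-\hat\Psi_t\|^2$.

Reflected methods, which take one proximal step per round, have shorter analyses [MT20, JM22]. However, their iterates generally differ from those of 1-MMP when the positivity constraint is active, as can happen with the Frobenius regularizer. This raises a question:

*Can all 1-MMP methods be analyzed without estimating any distance to the auxiliary states?*

We show that they can. Our proof (i) attaches one strongly convex function to each round, and (ii) shows by induction that **its value at the played state is at most twice its minimum**. Such a function must be nonnegative, and its nonnegativity gives the theorem. The argument needs no Lipschitz bound on the proximal map, no triangle inequality, and no sum of error terms.

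The rate and its constant are known, and our contribution is the invariant and its proof. Maintaining a simple model function is in the spirit of Nesterov's estimate sequences [Nes04], and inequality (6) below is the classical three-point inequality [CT93], which we reprove.

## SINGLE-CALL MATRIX MIRROR-PROX (1-MMP) METHODS

Fix a norm $\|\cdot\|$ on pairs of Hermitian matrices. Since $\mathcal F$ is linear, there is a Lipschitz constant $L>0$ with
$$\langle \mathcal F(\Psi)-\mathcal F(\Psi'),X-X'\rangle\le L\,\|\Psi-\Psi'\|\,\|X-X'\|\qquad(\Psi,\Psi',X,X'\in\mathcal C). \tag{2}$$

The regularizer $h(\alpha,\beta)=h_{\mathcal A}(\alpha)+h_{\mathcal B}(\beta)$ is continuous and $\mu$-strongly convex on $\mathcal C$, with $\mu>0$:
$$h(\lambda X+(1-\lambda)Y)\le\lambda h(X)+(1-\lambda)h(Y)-\tfrac\mu2\lambda(1-\lambda)\|X-Y\|^2\qquad(0\le\lambda\le1).$$
The same inequality holds for any $f$ that differs from $h$ by an affine function. Taking $\lambda=\frac12$ and $\lambda\to0$, respectively, gives
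$$f(X)+f(Y)\ge 2\min f+\tfrac\mu4\|X-Y\|^2, \tag{3}$$
$$f(X)\ge f(Y)+\tfrac\mu2\|X-Y\|^2\quad\text{if $Y$ minimizes $f$}. \tag{4}$$
All minima are over $\mathcal C$. The Bregman divergence is
$$D(X\|Y)=h(X)-h(Y)-\langle\nabla h(Y),X-Y\rangle\ge0.$$
We require $h$ to be differentiable only at the states $\hat\Psi_t$, where the algorithm evaluates its gradient.

> **ALGORITHM 1:** 1-MMP [VVM+23, Algorithm 2], in joint notation
>
> **Input:** regularizer $h$, step size $\eta$, number of rounds $N$, initial state $\Psi_0=\hat\Psi_0\in\mathcal C$.
>
> Write $g_t(X):=\eta\langle\mathcal F(\Psi_t),X\rangle$, and obtain $g_0$ from the referee.
>
> **for** $t=0,\dots,N-1$ **do**
>
> ▹ The players **prepare** $\Psi_{t+1}=\arg\min_X\{D(X\|\hat\Psi_t)-g_t(X)\}$.
>
> ▹ They **play** $\Psi_{t+1}$ and **receive** $g_{t+1}$.
>
> ▹ They **update** $\hat\Psi_{t+1}=\arg\min_X\{D(X\|\hat\Psi_t)-g_{t+1}(X)\}$.
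>
> **Output:** $\bar\Psi=\frac1N\sum_{t=0}^{N-1}\Psi_t$.

Each minimization separates into one problem for Alice and one for Bob. Rescaling $h$ is equivalent to changing $\eta$, so the step size must be measured against $\mu$. We allow every step size up to the value $\mu/(2L)$ prescribed in [VVM+25].

**Theorem 1 (Main Result).** *Let $0<\eta\le\mu/(2L)$ and $R=\max_{X\in\mathcal C}D(X\|\Psi_0)$. For every $N\ge1$,*
$$\mathrm{Gap}\Big(\frac1N\sum_{t=1}^{N}\Psi_t\Big)\le\frac{R}{\eta N}\qquad\text{and}\qquad \mathrm{Gap}(\bar\Psi)\le\frac{R/\eta+2}{N}.$$
*Hence $\lceil (R/\eta+2)/\epsilon\rceil=O(1/\epsilon)$ rounds of 1-MMP suffice for an $\epsilon$-Nash equilibrium.*

## THE FACTOR-TWO INVARIANT

Adding a constant to $D(\cdot\|\hat\Psi_t)$ changes neither update. We choose constants that record the optimal values of the auxiliary updates:
$$E_t:=c_t+D(\cdot\|\hat\Psi_t),\qquad c_0:=0,\qquad c_{t+1}:=\min\,(E_t-g_{t+1}). \tag{5}$$
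Thus $\min E_t=c_t$, and $\Psi_{t+1}$ minimizes $E_t-g_t$.

The function $H=E_t-g_{t+1}$ differs from $h$ by an affine function and is minimized at $\hat\Psi_{t+1}$. Therefore
$$H(X)=c_{t+1}+\langle\nabla H(\hat\Psi_{t+1}),X-\hat\Psi_{t+1}\rangle+D(X\|\hat\Psi_{t+1}).$$
The middle term is nonnegative by first-order optimality, so
$$E_{t+1}\le E_t-g_{t+1}\quad\text{on }\mathcal C. \tag{6}$$
The auxiliary states play no further part in the proof.

**Lemma 2 (Factor-Two Invariant).** *For every $t\ge0$, we have $E_t(\Psi_t)\le2c_t$.*

*Proof.* Both sides vanish at $t=0$. Assume the claim at $t$, and let $\delta=\|\Psi_{t+1}-\Psi_t\|$. By (3),
$$E_t(\Psi_{t+1})\ \ge\ 2c_t-E_t(\Psi_t)+\tfrac\mu4\delta^2\ \ge\ \tfrac\mu4\delta^2. \tag{7}$$
Now move from $\Psi_{t+1}$ to any $X\in\mathcal C$, at distance $r$. By (4), the function $E_t-g_t$ rises by at least $\frac\mu2r^2$. By (2), the function $g_t-g_{t+1}$ falls by at most $\eta L\delta r\le\frac\mu2\delta r$. Their sum $E_t-g_{t+1}$ starts at $E_t(\Psi_{t+1})$, because $g_{t+1}(\Psi_{t+1})=0$ by (1). Hence
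$$(E_t-g_{t+1})(X)\ \ge\ E_t(\Psi_{t+1})+\tfrac\mu2(r^2-\delta r)\ \ge\ E_t(\Psi_{t+1})-\tfrac\mu8\delta^2\ \overset{(7)}{\ge}\ \tfrac12E_t(\Psi_{t+1}).$$
Minimizing over $X$ and then applying (6) at $\Psi_{t+1}$ gives
$$2c_{t+1}\ge E_t(\Psi_{t+1})\ge E_{t+1}(\Psi_{t+1}).\qquad\blacksquare$$

*Proof of Theorem 1.* For every $k\ge0$ we have $c_k\le E_k(\Psi_k)\le2c_k$, so $c_k\ge0$. Iterating (6) gives, for all $X\in\mathcal C$,
$$0\le E_k(X)\le E_0(X)-\sum_{t=1}^k g_t(X)\le R-\eta\Big\langle\mathcal F\Big(\sum_{t=1}^k\Psi_t\Big),X\Big\rangle.$$
By (1), the case $k=N$ is the first bound. For the second, take $k=N-1$ and add $\langle\mathcal F(\Psi_0),X\rangle\le2$. $\blacksquare$

## OPTIMISTIC MATRIX MULTIPLICATIVE WEIGHTS UPDATE (OMMWU)

Theorem 1 is now proved for every regularizer. To recover the logarithmic dependence on dimension, we evaluate its constants for the negative von Neumann entropy, with a norm built from the trace norm:
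$$h(\alpha,\beta)=\mathrm{Tr}[\alpha\log\alpha]+\mathrm{Tr}[\beta\log\beta],\qquad\|(Y,Z)\|^2=\|Y\|_1^2+\|Z\|_1^2.$$
Both constants below are standard, and we include proofs for completeness. The value of $\mu$ is a form of the quantum Pinsker inequality [HOT81], and its Cauchy–Schwarz step is the one used for quantum $\chi^2$-divergences in [TKR+10].

**Lemma 3 (Dimension-Free Constants).** *For this regularizer and norm, one may take $L=\mu=1$.*

*Proof.* Expanding Hermitian $Y$ and $Z$ in rank-one eigenprojections, which are states, gives $|\phi(Y,Z)|\le\|Y\|_1\|Z\|_1$. Therefore
$$\langle\mathcal F(Y,Z),(Y',Z')\rangle\le\|Y'\|_1\|Z\|_1+\|Y\|_1\|Z'\|_1\le\|(Y,Z)\|\,\|(Y',Z')\|, \tag{8}$$
which gives $L=1$.

Next, let $\rho$ be a positive definite state with eigenvalues $p_i$, and work in its eigenbasis. The gradient of $\mathrm{Tr}[\rho\log\rho]$ is $I+\log\rho$, and $\log\rho=\int_0^\infty\big((1+s)^{-1}I-(\rho+sI)^{-1}\big)\,ds$. So the second derivative in a Hermitian direction $Z$ is
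$$Q=\sum_{i,j}\int_0^\infty\frac{|Z_{ij}|^2\,ds}{(p_i+s)(p_j+s)}\ \ge\ \sum_{i,j}\int_0^\infty\frac{|Z_{ij}|^2\,ds}{\big(\frac{p_i+p_j}2+s\big)^2}=\sum_{i,j}\frac{2|Z_{ij}|^2}{p_i+p_j}.$$
Choose a Hermitian unitary $S$ with $\mathrm{Tr}[SZ]=\|Z\|_1$. Its rows and columns are unit vectors, so Cauchy–Schwarz gives
$$\|Z\|_1^2\le Q\sum_{i,j}\frac{p_i+p_j}2|S_{ij}|^2=Q.$$
Summing over the two players shows that $h$ is $1$-strongly convex on positive definite pairs. Continuity extends this to $\mathcal C$. $\blacksquare$

For each player, the divergence is now the relative entropy $D(\rho\|\sigma)=\mathrm{Tr}[\rho(\log\rho-\log\sigma)]$. Let $\Lambda(G)=e^G/\mathrm{Tr}[e^G]$, applied to each player separately. As functions of the state $\rho$, the quantities $D(\rho\|\sigma)-\mathrm{Tr}[G\rho]$ and $D(\rho\|\Lambda(\log\sigma+G))$ differ by a constant. Algorithm 1 therefore becomes OMMWU:
$$\Psi_{t+1}=\Lambda\big(\log\hat\Psi_t+\eta\mathcal F(\Psi_t)\big),\qquad\hat\Psi_{t+1}=\Lambda\big(\log\hat\Psi_t+\eta\mathcal F(\Psi_{t+1})\big).$$
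Eliminating $\hat\Psi_t$, with $\Psi_{-1}:=\Psi_0$, gives the equivalent form
$$\Psi_{t+1}=\Lambda\big(\log\Psi_t+2\eta\mathcal F(\Psi_t)-\eta\mathcal F(\Psi_{t-1})\big).$$

**Corollary 4 (OMMWU Rate).** *From any positive definite $\Psi_0=(\alpha_0,\beta_0)$, OMMWU with $0<\eta\le\frac12$ satisfies the bounds of Theorem 1, with*
$$R\le-\log\lambda_{\min}(\alpha_0)-\log\lambda_{\min}(\beta_0).$$
*From the maximally mixed states, with $\eta=\frac12$, it outputs an $\epsilon$-Nash equilibrium after $\lceil(2\log(nm)+2)/\epsilon\rceil$ rounds. For a game on $d$ qubits, this is $O(d/\epsilon)$.*

*Proof.* All iterates are positive definite, so $h$ is differentiable at each of them. Since $\mathrm{Tr}[\rho\log\rho]\le0$, we have $D(\rho\|\sigma)\le-\log\lambda_{\min}(\sigma)$. Apply Theorem 1 with Lemma 3. $\blacksquare$

The corollary includes the step size $\eta=1/100$ of [VVM+23]. For the Frobenius regularizer $h=\frac12\|\cdot\|_F^2$, we have $\mu=1$ and $R\le2$. The first inequality in (8) gives $L=\sqrt{nm}$ in the Frobenius norm, since $\|Y\|_1\le\sqrt n\|Y\|_F$ and $\|Z\|_1\le\sqrt m\|Z\|_F$. With $\eta=1/(2L)$, Theorem 1 then shows that $\lceil(4\sqrt{nm}+2)/\epsilon\rceil$ rounds suffice from any initial state.

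We close with the question of tightness, raised as a conjecture in [VVM+23]. Su, Vlatakis-Gkaragkounis, and Xiong [SVX26, Theorem 3.2] exhibit a game with one qubit per player in which every run from the maximally mixed states has $\mathrm{Gap}(\bar\Psi)\ge1/N$. For the output $\bar\Psi$, the order $1/N$ in Theorem 1 therefore cannot be improved.
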